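# Partitions and cuts of tight spans and approximate min-max theorems for undirected multiflow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai showed that, for an integral weight $\mu$, the dual of the $\mu$-weighted maximum multiflow problem has bounded fractionality exactly when the tight span of $\mu$ has dimension at most 2. We study what remains of combinatorial duality in an arbitrary dimension $n$. If the tight span of a finite distance space has dimension at most $n$, then for every $\Delta>0$ it has a random partition into parts of diameter at most $\Delta$ that splits each set of diameter $\delta$ with probability $O(n^2\delta/\Delta)$. Another such partition separates each pair at distance $\delta$ with probability $O(n^{3/2}\log(n+1)\,\delta/\Delta)$. The first bound is optimal, and the second is optimal up to the logarithm. Consequently, partitions of the vertex set certify the maximum multiflow value within a factor $O(n^{3/2}\log(n+1))$, for any number of terminals. For metric weights this factor is the integrality gap of the 0-extension problem, and we show that it can be $\Omega(n^{3/4})$. In contrast, packings of cuts give no constant factor even in dimension 2: finite metrics with 2-dimensional tight spans have unbounded $l_1$-distortion.

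## 1 Introduction and main results

Let $G=(V,E,c)$ be an undirected network with capacity $c\ge 0$ and terminal set $S\subseteq V$. Let $\mu$ be a *distance* on $S$, that is, a symmetric nonnegative function vanishing on the diagonal. A distance obeying the triangle inequality is a *metric*. A *multiflow* assigns nonnegative values $f(P)$ to paths $P$ joining distinct terminals $s_P,t_P$, within the edge capacities. We consider the problem

$$M(G;S,\mu)\qquad \text{Maximize }\sum_P\mu(s_P,t_P)f(P)\text{ over all multiflows }f,$$

and denote its optimal value by $\mathrm{val}(G;S,\mu)$. A *dual solution* is a length $l:E\to\mathbf R_+$ under which every path between terminals $s,t$ has length at least $\mu(s,t)$. Its *cost* is $\sum_e c(e)l(e)$, and the minimum cost equals $\mathrm{val}(G;S,\mu)$.

The *tight span* $T(X,d)$ of a finite distance space $(X,d)$ is the set of minimal elements of

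$$P(X,d)=\{p\in\mathbf R^X\mid p(i)+p(j)\ge d(i,j)\ (i,j\in X)\},$$

with the $l_\infty$-metric. Extending two theorems of Karzanov, Hirai proved the following.

**Theorem 1.1** ([12]). *Let $\mu$ be integral, with even sum around every triangle. If $\dim T(S,\mu)\le2$, then every network has a half-integral optimal dual solution. Otherwise no common denominator serves all networks.*

The same threshold governs the fractionality of optimal flows [13]. Hirai interpreted Theorem 1.1 as evidence that no exact combinatorial min-max theorem exists beyond dimension 2. This leads to the question:

**(A)** How closely do combinatorial dual solutions approximate $\mathrm{val}(G;S,\mu)$ when only $\dim T(S,\mu)$ is bounded?

There are two classical kinds of combinatorial dual solutions. A *cut solution* is a dual solution that is a nonnegative combination of incidence vectors of cuts. A *partition solution* has the form $l(ij)=\mu'(\pi(i),\pi(j))$, where $\pi:V\to S$ fixes every terminal and $\mu'\ge\mu$ is a metric on $S$.

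If $\mu$ is a metric, one takes $\mu'=\mu$. Finding the cheapest partition solution is then Karzanov's *minimum 0-extension problem* [14], and $\mathrm{val}(G;S,\mu)$ is the value of its metric relaxation. The integrality gap is $O(\log|S|/\log\log|S|)$ [10], and it can be $\Omega(\log^{1-\epsilon}|S|)$ for every $\epsilon>0$ [5].

Our first result determines how well tight spans of a given dimension can be partitioned. A partition has *mesh* $\Delta$ if all its parts have diameter at most $\Delta$. It *splits* a set if no part contains that set. Throughout, $C$ and $\kappa$ denote positive absolute constants.

**Theorem 1.2.** *Let $n\ge1$ and $\Delta>0$, and let $(X,d)$ be a finite distance space with $\dim T(X,d)\le n$.*

(1) *$T(X,d)$ has a random partition of mesh $\Delta$ that splits each set of diameter $\delta$ with probability at most $Cn^2\delta/\Delta$.*

(2) *$T(X,d)$ has a random partition of mesh $\Delta$ that splits each pair at distance $\delta$ with probability at most $Cn^{3/2}\log(n+1)\,\delta/\Delta$.*

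*Both exponents are best possible:*

(3) *For each $n\ge2$ there is a finite metric space, with tight span of dimension at most $n$, that has the following properties. Every random partition of mesh $n^2$ splits some fixed set of diameter 1 with probability at least $\kappa$. Every random partition of mesh $n^{3/2}$ splits some fixed pair at distance 1 with probability at least $\kappa$.*

Partitions as in (1) and (2) are called *padded* and *separating*, respectively. They exist, with constants depending on the space, for spaces of finite Nagata dimension, such as Euclidean buildings [16, 22]. A related construction for finite-dimensional CAT(0) cube complexes appears in [2].

Each face of an $n$-dimensional tight span embeds isometrically in $(\mathbf R^n,l_\infty)$. For that space the optimal factors in (1) and (2) have order $n$ and $\sqrt n$; see [20]. Thus gluing the faces together costs a factor $n$ in both problems, up to the logarithm in (2).

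For partition solutions we obtain the following answer to (A).

**Theorem 1.3.**

(1) *If $\mu$ is a distance with $\dim T(S,\mu)\le n$, where $n\ge1$, then every network has a partition solution of cost at most $Cn^{3/2}\log(n+1)\,\mathrm{val}(G;S,\mu)$.*

(2) *For each $n\ge2$ there are a metric $\mu$ with $\dim T(S,\mu)\le n$ and a network in which every partition solution costs at least $\kappa n^{3/4}\,\mathrm{val}(G;S,\mu)>0$.*

We do not determine the exact exponent in Theorem 1.3.

For cut solutions the answer is different. A tight span of dimension at most 1 is a tree, so some cut solution is optimal. A 2-dimensional tight span is glued from pieces of the $l_1$-plane [12], which suggests that cuts might lose only a constant factor. They do not. Recall that an *$l_1$-metric* on a finite set is a nonnegative combination of cut metrics.

**Theorem 1.4.** *For every $K\ge1$ there is a finite metric $\mu$, with even integer values and $\dim T(S,\mu)\le2$, such that:*

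(1) *No $l_1$-metric $\rho$ satisfies $\mu\le\rho\le K\mu$.*

(2) *In some network, every cut solution costs more than $K\,\mathrm{val}(G;S,\mu)$.*

**Overview.** The upper bounds rest on a *freezing construction*. We grow a ball around a point of the tight span and record its farthest distance from each element of $X$. At each step we freeze those distances that are large relative to a base point. The dimension bounds the number of steps that can be sensitive to the starting point (Proposition 3.2). Hence at most $n+1$ steps shrink a ball of radius $r$ almost to a point, while moving it by $O(nr)$.

Counting the possible choices gives Theorem 1.2 (1). Making the choices one at a time, with errors that add in the Euclidean sense, gives (2). All lower bounds come from unipotent matrices over a ring of Laurent polynomials.

Several ingredients are borrowed.

- Pushing balls toward a base point and counting the outcomes is a standard way to prove Yu's property A; see [23].
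- Section 2 uses correlated rounding [15] and a passage from sparse covers to padded partitions, in the spirit of [6].
- A self-improving estimate across scales, as in Section 4, occurs in [21].
- Lemma 5.1 adapts the dyadic selection of [1].
- Section 8 follows the rounding of [3, 17] and the pendant-terminal construction of [3].
- Section 9 uses differentiation and monotone cuts, as developed in [4, 18, 19].

Section 2 collects preliminaries, and Section 3 describes the freezing construction. Sections 4 and 5 prove Theorem 1.2 (1) and (2). Section 6 introduces the matrix distances, and Section 7 proves Theorem 1.2 (3). Theorems 1.3 and 1.4 are proved in Sections 8 and 9. Section 10 contains remarks.

**Notation.** We write $\|\cdot\|$ for the $l_\infty$-norm and $p\vee q$ for the coordinatewise maximum. Real numbers are identified with constant vectors, and $a_+=\max(a,0)$. The *support* of a function is the set where it is nonzero. For an infinite set, being split with probability at most $\epsilon$ means being unsplit outside an event of probability at most $\epsilon$.

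## 2 Elementary properties of tight spans and random partitions

Fix a finite distance space $(X,d)$, and put $P=P(X,d)$ and $T=T(X,d)$. For $p\in\mathbf R^X$ define

$$p^*(i)=\max_{j\in X}\{d(i,j)-p(j)\}.$$

This operation reverses order, and it satisfies $(p+a)^*=p^*-a$ and $p^{**}\le p$. In particular it is nonexpansive. We use the following facts, due to Dress [9] for metrics; for distances see [12, Lemmas 2.2 and 3.1, Proposition 6.1].

- A vector $p$ lies in $T$ if and only if $p=p^*$. Such a vector is nonnegative.
- There is a nonexpansive retraction $\psi:P\to T$ with $\psi(p)\le p$.
- For $p\in T$, consider the graph of pairs $ij$ with $p(i)+p(j)=d(i,j)$, loops included. It has no isolated vertex, and its number of bipartite components is the dimension of the smallest face containing $p$.

The next lemma is a form of Dress' dimension criterion.

**Lemma 2.1.** *We have $\dim T\ge m$ if and only if there are $i_k,j_k\in X$ and $a_k,b_k\in\mathbf R$, for $1\le k\le m$, such that*

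$$\begin{aligned}&a_k+b_k=d(i_k,j_k),&&a_k+b_l>d(i_k,j_l)\quad(k\ne l),\\ &a_k+a_l>d(i_k,i_l),&&b_k+b_l>d(j_k,j_l)\quad(\text{all }k,l).\end{aligned}\tag{2.1}$$

*In this case the $2m$ elements can be chosen distinct.*

*Proof.* Suppose $\dim T\ge m$. Take $p\in T$ whose graph has at least $m$ bipartite components. Choose edges $i_kj_k$ from $m$ of them, and put $a_k=p(i_k)$ and $b_k=p(j_k)$.

Conversely, assume (2.1). Attach $a_k$ to $i_k$ and $b_k$ to $j_k$. Give each element of $X$ the least number attached to it, or a large number if there is none. This vector lies in $P$. Its image $p$ under $\psi$ has $p(j_k)=b_k$, because $p(i_k)+p(j_k)\ge a_k+b_k$.

Now (2.1) survives replacing $(a_k,b_k)$ by $(a_k-\epsilon_k,b_k+\epsilon_k)$ for all small $\epsilon_k$. Hence the linear map $p\mapsto(p(j_k))_k$ sends $T$ onto a set with nonempty interior in $\mathbf R^m$. □

Next let $(Z,\mathrm{dist})$ be any metric space. Let $(F_A)$ be a finite family of nonnegative functions on $Z$ whose sum is everywhere positive. Take independent standard exponential variables $\xi_A$, and assign $x$ to the index minimizing $\xi_A/F_A(x)$, breaking ties by a fixed order. We call this *rounding* the family. Each part lies in the support of the corresponding function.

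Let $Y\subseteq Z$ be nonempty, and write $F_A^-=\inf_YF_A$ and $F_A^+=\sup_YF_A$. All of $Y$ is assigned to $A$ if $\xi_A/F_A^-<\xi_B/F_B^+$ for every $B\ne A$. These events are disjoint, and the one for $A$ has probability at least $F_A^-/\sum_BF_B^+$. Therefore

$$\Pr[Y\text{ is split}]\le1-\frac{\sum_AF_A^-}{\sum_AF_A^+}.\tag{2.2}$$

A *partition of unity* is a finite family $(f_A)$ of nonnegative functions with sum 1; continuity is not required. It has *mesh* $\Delta$ if each support has diameter at most $\Delta$. Its *$r$-load* is the supremum of $\sum_A\sup_Yf_A$ over nonempty sets $Y$ of diameter at most $r$.

**Lemma 2.2.** *Suppose that $Z$ has a partition of unity of mesh $\Delta$ and $r$-load at most $e^\lambda$, where $\lambda\ge1$.*

(1) *$Z$ has a partition of unity of mesh $\Delta+r$ whose $\delta$-load is at most $e^{17\lambda\delta/r}$ for all $\delta\le r/18$.*

(2) *There is a finite family of functions, with supports of diameter at most $\Delta+r$, whose rounding splits each set of diameter $\delta$ with probability at most $18\lambda\delta/r$.*

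*Proof.* Let $(f_A)$ be the given family, and put

$$F_A(x)=\sup_{z\in Z}f_A(z)\,\bigl(1-3\,\mathrm{dist}(x,z)/r\bigr)_+^{\lambda}.$$

The supports have diameter at most $\Delta+r$, and $\sum_AF_A\ge1$.

Let $Y$ have diameter at most $\delta\le r/18$. Let $m_A$ be the supremum of $f_A$ on the $r/3$-neighborhood of $Y$. This neighborhood has diameter at most $r$, so $\sum_Am_A\le e^\lambda$. On $Y$, the function $F_A^{1/\lambda}$ varies by at most $3m_A^{1/\lambda}\delta/r$. Minkowski's inequality gives

$$\Bigl(\sum_AF_A^+\Bigr)^{1/\lambda}-\Bigl(\sum_AF_A^-\Bigr)^{1/\lambda}\le\frac{3e\delta}r\le\frac12.$$

Since $\sum_AF_A^+\ge1$, it follows that

$$\frac{\sum_AF_A^-}{\sum_AF_A^+}\ge(1-3e\delta/r)^\lambda\ge e^{-17\lambda\delta/r}.$$

Dividing the $F_A$ by their sum proves (1). Statement (2) follows from (2.2), and is trivial for $\delta>r/18$. □

## 3 The freezing construction

In Sections 3–5 we assume $\dim T\le n$. Fix a base point $o\in T$ and numbers $r,R>0$, and put

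$$N=(2n+3)r,\qquad \tau_k=(2k-1)r\quad(1\le k\le n+1).$$

For $y\in T$, $w\in\mathbf R^X$ and $\tau,\sigma\in\mathbf R$, define

$$v(y,\tau,w)=((y-\tau)\vee w)^*,\qquad Q(y,\tau,\sigma,w)=v(y,\tau,w)\vee(w+2N)\vee(o+\sigma).$$

Both are nondecreasing in $\tau$. Informally, $v$ lists the farthest distances from the ball of radius $\tau$ about $y$, subject to restrictions stored in $w$. The term $w+2N$ hides the directions opposite to those already frozen.

Given *thresholds* $s=(s_1,\dots,s_m)$ with $m\le n+1$, set $w_0(y)=-N$ and

$$Q_k(y)=Q(y,\tau_k,s_k,w_{k-1}(y)),\qquad w_k(y)=w_{k-1}(y)\vee Q_k(y)^*.\tag{3.1}$$

We call $s$ *complete* if $s_m=-R$. The sensitivity of step $k$ is measured by

$$\gamma_k(x;\sigma,\rho)=\bigl\|Q(x,\tau_k+\rho,\sigma,w_{k-1}(x))-Q(x,\tau_k-\rho,\sigma,w_{k-1}(x))\bigr\|.$$

This depends on $s$ only through $s_1,\dots,s_{k-1}$. Step $k$ is *active at $x$* if $\gamma_k(x;s_k,r)>0$.

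**Lemma 3.1.** *Let $x,y\in T$.*

(1) *We have $w_k(y)\le y\le Q_k(y)$, so $\varphi_s(y)=\psi(Q_m(y))$ is defined. If $s$ is complete and $\|y-o\|\le R$, then $\|\varphi_s(y)-y\|\le2N$.*

(2) *Changing each threshold by at most $\eta$ moves $\varphi_s(y)$ by at most $\eta$.*

(3) *Suppose $\|x-y\|\le\rho$, and $\|Q_l(x)-Q_l(y)\|\le\epsilon$ for all $l<k$, where $\epsilon\ge0$. Then $\|w_{k-1}(x)-w_{k-1}(y)\|\le\epsilon$ and $\|Q_k(x)-Q_k(y)\|\le\epsilon+\gamma_k(x;s_k,\rho)$.*

(4) *The function $\gamma_k(x;\sigma,\rho)$ is continuous and nondecreasing in $\rho\ge0$, and vanishes at $\rho=0$. It is nonincreasing and 1-Lipschitz in $\sigma$.*

(5) *If $\|x-o\|\le R$, then $\gamma_k(x;R+N,r)=0$. If $k\ge2$, then $\gamma_k(x;s_{k-1},r)=0$.*

*Proof.* (1). If $w_{k-1}(y)\le y$, then $Q_k(y)\ge y^*=y$, and hence $w_k(y)\le y$. Under the additional assumptions, all three terms defining $Q_m(y)$ are at most $y+2N$. Now use $\psi(y)=y$.

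(2). All the operations involved are nonexpansive.

(3). The first claim follows from (3.1). Replacing $w_{k-1}(y)$ by $w_{k-1}(x)$ changes $Q_k(y)$ by at most $\epsilon$. The resulting vector and $Q_k(x)$ both lie between the two vectors defining $\gamma_k(x;s_k,\rho)$.

(4). The assertions about $\rho$ are clear. For $a\le b$, the function $z\mapsto\max(b,z)-\max(a,z)$ is nonincreasing and 1-Lipschitz. Apply this in each coordinate.

(5). For $\tau\le N$ we have $v(x,\tau,w)\le x+N\le o+R+N$, which gives the first claim.

For the second, omit the argument $x$ and put $u=(x-\tau_{k-1})\vee w_{k-2}$. Then $Q_{k-1}^*\le u^{**}\le u$. Thus, for $\tau\ge\tau_{k-1}$,

$$Q_{k-1}^*\le(x-\tau)\vee w_{k-1}\le u,\qquad\text{so}\qquad u^*\le v(x,\tau,w_{k-1})\le Q_{k-1}.$$

Hence $Q(x,\tau,s_{k-1},w_{k-1})=Q_{k-1}\vee(w_{k-1}+2N)$, which is independent of $\tau$. □

The upper bounds use the dimension only through the next proposition.

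**Proposition 3.2.** *For any $x\in T$ and any thresholds $s_1,\dots,s_{n+1}$, some step is not active at $x$.*

*Proof.* Suppose that all steps are active. Omit the argument $x$, and put $v_k(\tau)=v(x,\tau,w_{k-1})$. Call a pair $(i,a)\in X\times\mathbf R$ *$k$-feasible* if

$$a\ge\max\{x(i)-2kr,\ w_k(i)\}.$$

If $(i,a)$ is $(k-1)$-feasible, then

$$d(i,\cdot)-a\le v_k(\tau_k-r)\le Q_k.\tag{3.2}$$

Thus $a\ge Q_k^*(i)$, and the pair is also $k$-feasible.

For each $k$ we find a $k$-feasible pair $(i_k,a_k)$ and an element $j_k$ with the following properties. Writing $b_k=Q_k(j_k)$, we have $a_k+b_k=d(i_k,j_k)$, and

$$\text{(I)}\quad b_k>v_k(\tau_k-r)(j_k)\qquad\text{or}\qquad\text{(II)}\quad a_k>w_{k-1}(i_k).$$

Since step $k$ is active, one of two cases occurs.

(Case 1). Replacing $\tau_k$ by $\tau_k-r$ changes $Q_k$. Then some $j_k$ has $Q_k(j_k)=v_k(\tau_k)(j_k)>v_k(\tau_k-r)(j_k)$. Choose $i_k$ attaining the maximum that defines $v_k(\tau_k)(j_k)$, and put $a_k=\max\{x(i_k)-\tau_k,w_{k-1}(i_k)\}$. Since $d(i_k,\cdot)-a_k\le v_k(\tau_k)\le Q_k$, the pair is $k$-feasible. Property (I) holds.

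(Case 2). Replacing $\tau_k$ by $\tau_k+r$ changes $Q_k$. Then $v_k(\tau_k+r)\not\le Q_k$, so some $i_k$ satisfies

$$\max\{x(i_k)-2kr,\ w_{k-1}(i_k)\}<Q_k^*(i_k).$$

Put $a_k=Q_k^*(i_k)$, and let $j_k$ attain the maximum defining this number. The pair is $k$-feasible, and (II) holds.

All these pairs are $(n+1)$-feasible, and $w_{n+1}\ge Q_l^*$ for every $l$. Hence

$$a_k+b_l\ge d(i_k,j_l)\qquad\text{for all }k,l.\tag{3.3}$$

If $k<l$ and $l$ has property (I), then (3.3) is strict by (3.2). If $k>l$ and $k$ has property (II), it is strict because $w_{k-1}\ge Q_l^*$.

Draw an arc $k\to l$ whenever $k\ne l$ and (3.3) is an equality. The largest index on a directed cycle could have neither (I) nor (II), so there is no directed cycle. Choose positive numbers $\theta_k$ with $\theta_k>\theta_l$ on every arc $k\to l$. For small $\epsilon>0$, put

$$a_k'=a_k+N-r+\epsilon\theta_k,\qquad b_k'=b_k-N+r-\epsilon\theta_k.$$

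These numbers satisfy the first line of (2.1). Feasibility gives $a_k'>x(i_k)$, whence $a_k'+a_l'>d(i_k,i_l)$.

Finally, $b_k\ge w_0(j_k)+2N=N$, and for $k<l$ we have

$$b_l\ge w_{l-1}(j_l)+2N\ge d(j_l,j_k)-b_k+2N.$$

So $b_k+b_l\ge d(j_k,j_l)+2N$ for all $k,l$, and therefore $b_k'+b_l'>d(j_k,j_l)$. Lemma 2.1 now gives $\dim T\ge n+1$, a contradiction. □

## 4 Proof of Theorem 1.2 (1)

For $\eta>0$, let $\Sigma$ be the set of complete nonincreasing sequences of length at most $n+1$ with terms in $(-R+\eta\mathbf Z)\cap[-R,R+N]$. Counting monotone sequences gives

$$|\Sigma|\le2^{(2R+N)/\eta+n+2}.\tag{4.1}$$

**Lemma 4.1.** *If $x\in T$ and $\|x-o\|\le R$, then for some $s\in\Sigma$ the map $\varphi_s$ sends the ball of radius $r$ about $x$ to a set of diameter at most $4\eta$.*

*Proof.* Put $s_0=R+N$. Let $s_k$ be the least number in $[-R,s_{k-1}]$ with $\gamma_k(x;s_k,r)\le\eta/(n+1)$. It exists by Lemma 3.1 (4) and (5). Stop when $s_k=-R$.

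If $s_k>-R$, then equality holds by continuity, so step $k$ is active. By Proposition 3.2 we stop within $n+1$ steps. By Lemma 3.1 (3), the image of the ball lies within $\eta$ of $\varphi_s(x)$. Round the thresholds down to $-R+\eta\mathbf Z$ and apply Lemma 3.1 (2). □

Call $\lambda\ge1$ *admissible* if, for every $r>0$, the space $T$ has a partition of unity of mesh $5(2n+3)r$ and $r$-load at most $e^\lambda$. Dividing $\mathbf R^X$ into half-open cubes of side $r$ shows that $\lambda=|X|$ is admissible.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, if $\lambda$ is admissible, then so is $\lambda/2+C_0n$.*

*Proof.* Apply Lemma 2.2 (1) at scale $68\delta$. For every $\delta>0$ we obtain a partition of unity of mesh $408(2n+3)\delta$ and $\delta$-load at most $e^{\lambda/4}$.

Given $r$, put $R=408N$ and $\eta=r/1632$. Let $(f_A)$ be such a family for $\delta=r$, and $(g_B)$ one for $\delta=4\eta$. They have mesh $R$ and $N$, respectively.

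Choose a base point $o_A$ in each nonempty support of an $f_A$. For $x$ in this support, let $s(A,x)\in\Sigma$ be given by Lemma 4.1. Write $\varphi_{A,s}$ for the map constructed with base point $o_A$, and define

$$h_{A,s,B}(x)=\begin{cases}f_A(x)\,g_B(\varphi_{A,s}(x))&\text{if }f_A(x)>0\text{ and }s=s(A,x),\\0&\text{otherwise.}\end{cases}$$

This is a partition of unity. By Lemma 3.1 (1), it has mesh $2N+N+2N=5N$.

Let $Y$ have diameter at most $r$. If $s=s(A,x)$ for some $x\in Y$, then $\varphi_{A,s}(Y)$ has diameter at most $4\eta$. Therefore

$$\sum_{A,s,B}\sup_Yh_{A,s,B}\le e^{\lambda/4}\,|\Sigma|\,e^{\lambda/4}.$$

Since $(2R+N)/\eta=O(n)$, the bound (4.1) finishes the proof. □

Iterating Lemma 4.2 shows that $\lambda=3C_0n$ is admissible. Choose $r$ with $6N=\Delta$. Lemma 2.2 (2) gives a random partition of mesh $\Delta$ that splits a set of diameter $\delta$ with probability at most $18\lambda\delta/r=O(n^2\delta/\Delta)$. This proves Theorem 1.2 (1). □

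Applying Lemma 2.2 (1) with $r=18\lambda\epsilon$ instead, we obtain:

**Corollary 4.3.** *There is an absolute constant $C_1$ such that, for every $\epsilon>0$, the space $T$ has a partition of unity of mesh $C_1n^2\epsilon$ and $\epsilon$-load at most $e$.*

## 5 Proof of Theorem 1.2 (2)

We now choose the thresholds one at a time. The next lemma selects a term from the middle of a long monotone sequence in a stable way.

**Lemma 5.1.** *Let $M=2^H$ with $H\ge2$. Consider sequences $0=f_0\le f_1\le\dots\le f_M=1$ with increments at most $0.1$. One can assign to each such $f$ a nonnegative vector $\omega(f)$ of Euclidean norm 1, supported on $\{i\mid0.3<f_i<0.7\}$, so that*

$$\|\omega(f)-\omega(f')\|_2\le C(\log H)\|f-f'\|.$$

*Proof.* For $0<i<M$, let $p_i$ be the largest power of 2 dividing $i$, and put

$$a_i=\bigl(\min\{f_i-0.3,\ 0.7-f_i,\ f_{i+p_i}-f_{i-p_i}-0.1\}\bigr)_+.$$

Intervals $[i-p_i,i+p_i]$ of equal length have disjoint interiors. Hence at most $10H$ of the $a_i$ are positive.

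The indices with $0.4\le f_i\le0.6$ form a nonempty interval. If $i$ maximizes $p_i$ in this interval, then both $i\pm p_i$ lie outside it. So $\max_ia_i\ge0.1$.

Put $\lambda=\lceil\ln(20H)\rceil$ and $\omega(f)=a^\lambda/\|a^\lambda\|_2$, with powers taken coordinatewise. Let $a'$ correspond to $f'$, and put $b=a\vee a'$. Since $\|a-a'\|\le2\|f-f'\|$,

$$\|a^\lambda-a'^\lambda\|_2\le2\lambda\|f-f'\|\,\|b^{\lambda-1}\|_2.$$

Hölder's inequality and $\|b\|_{2\lambda}\ge0.1$ give

$$\|b^{\lambda-1}\|_2\le(20H)^{1/(2\lambda)}\|b\|_{2\lambda}^{\lambda-1}\le20\|b^\lambda\|_2\le20\sqrt2\max\{\|a^\lambda\|_2,\|a'^\lambda\|_2\}.$$

The normalizations of two vectors differ by at most twice their distance divided by the larger norm. Hence $\|\omega(f)-\omega(f')\|_2\le120\lambda\|f-f'\|$. □

Choose $r$ with $6N=\Delta$, and put

$$R=n^2N,\qquad\epsilon=\frac N{C_1n^2},\qquad\epsilon_k=21^{k-n-1}\epsilon\quad(0\le k\le n+1).$$

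Each point receives three random labels. The parts of our partition are the sets on which all three labels are constant. Below, $\delta=\|x-y\|$.

**The first label.** Section 4 provides a fixed finite family of sets $A$ of diameter at most $R$. It also provides a random assignment of each point to a set containing it, which separates $x,y$ with probability $O(\delta/N)$. The first label is the assigned set. From now on, fix $A$ and a base point $o\in A$.

**The second label.** Call $(s_1,\dots,s_k)$ *good at $x\in A$* if the following hold for each $l\le k$.

- **(G1)** $\|Q_l(x)-Q_l(y)\|\le\epsilon_l$ for every $y\in T$ within $r/4$ of $x$.
- **(G2)** Either $s_l=-R$, or step $l$ is active at $x$.

Suppose that $s_1,\dots,s_{k-1}>-R$ have been chosen, and let $W$ be the set of points at which this sequence is good. If $W\ne\emptyset$, then $k\le n+1$ by Proposition 3.2. We describe a distribution of $s_k$ for each $x\in W$.

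By Lemma 3.1 (4), there is a unique $\beta_\sigma(x)\in(0,1]$ with

$$\gamma_k(x;\sigma,r\beta_\sigma(x))=20\epsilon_{k-1}(1-\beta_\sigma(x)).\tag{5.1}$$

The number $\beta_\sigma(x)$ is nondecreasing in $\sigma$. It changes by at most $1/20$ when $\sigma$ changes by at most $\epsilon_0$. It is less than 1 exactly when the threshold $\sigma$ makes step $k$ active at $x$. In particular, $\beta_{R+N}(x)=1$.

Let $x,y\in W$ with $\delta\le r/4$. By (G1), Lemma 3.1 (3) and monotonicity,

$$\gamma_k(y;\sigma,\rho)\le\gamma_k(x;\sigma,\rho+\delta)+2\epsilon_{k-1}.$$

Together with (5.1), this gives $\beta_\sigma(y)\ge\beta_\sigma(x)-\delta/r-0.1$. Consequently, for all $x,y\in W$,

$$|\beta_\sigma(x)-\beta_\sigma(y)|\le4\delta/r+0.1.$$

We remove the additive error by setting

$$\tilde\beta_\sigma(x)=\inf_{z\in W}\{\beta_\sigma(z)+4\|x-z\|/r\}.$$

This function is $4/r$-Lipschitz in $x$, and $\beta_\sigma-0.1\le\tilde\beta_\sigma\le\beta_\sigma$ on $W$. It inherits the monotonicity and the increment bound in $\sigma$, and $\tilde\beta_{R+N}=1$.

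Take a grid from $-R$ to $R+N$ with spacing at most $\epsilon_0$ and with $2^{O(n)}$ points. List the values $\tilde\beta_\sigma(x)$ along this grid. In front of them put the ten numbers $(\tilde\beta_{-R}(x)-j/10)_+$ for $j=10,\dots,1$, each representing the threshold $-R$. Append ones so that Lemma 5.1 applies, with $H=O(n)$.

Choose the index $i$ with probability $\omega_i^2$, and let $s_k$ be the threshold it represents. Then $\beta_{s_k}(x)>0.3$, so $\gamma_k(x;s_k,r/4)\le20\epsilon_{k-1}$. This proves (G1) by Lemma 3.1 (3). If $s_k>-R$, then $\beta_{s_k}(x)<0.8$, which proves (G2).

Stop at the first threshold equal to $-R$. This takes at most $n+1$ steps and produces a complete sequence that is good at $x$. Let $p_s(x)$ be the probability of producing $s$.

For a fixed prefix, the vectors $\omega$ at $x$ and $y$ differ by at most $L\delta$ in Euclidean norm, where $L=O(\log(n+1)/r)$. Their inner product is therefore at least $1-L^2\delta^2/2$. Multiplying over the steps gives

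$$\sum_s\sqrt{p_s(x)p_s(y)}\ge1-(n+1)L^2\delta^2/2.$$

Here only prefixes that are good at both points contribute. By the Cauchy–Schwarz inequality,

$$\sum_s|p_s(x)-p_s(y)|\le2\sqrt{n+1}\,L\delta.$$

The second label is obtained by rounding $(p_s)$. By (2.2), it separates $x,y$ with probability at most $2\sqrt{n+1}\,L\delta$.

**The third label.** Fix a complete sequence $s$, and let $W_s\subseteq A$ be the set where it is good. Let $(g_B)$ be given by Corollary 4.3 for $\epsilon$; it has mesh $N$.

The functions $g_B\circ\varphi_s$ form a partition of unity on $W_s$. It has mesh $5N$ by Lemma 3.1 (1), and $r/4$-load at most $e$ by (G1). Lemma 2.2 (2) gives a random partition of $W_s$ of mesh $6N$ that separates $x,y$ with probability at most $72\delta/r$. Its parts are the third labels.

Use independent randomness for all the roundings. The resulting partition has mesh $\Delta$. It separates $x,y$ with probability

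$$O(\sqrt n\log(n+1)\,\delta/r)=O(n^{3/2}\log(n+1)\,\delta/\Delta).\qquad\square$$

## 6 Symplectic distances

Let $q$ be a prime, and consider matrices over $\mathbf F_q[t,t^{-1}]$. The *degree* of a matrix is the largest exponent of $t$ occurring in it, with $\deg0=-\infty$.

Let $J$ be a skew-symmetric signed permutation matrix of order $2n$ with zero diagonal. Let $\mathrm{Sp}_{2n}$ be the group of matrices $g$ with $g^{\mathsf T}Jg=J$, and define

$$D(g,h)=\deg(g^{-1}h).$$

The degree is subadditive. Also $\deg g^{-1}=\deg g$, since $g^{-1}=J^{-1}g^{\mathsf T}J$. Thus $D$ is a left-invariant metric, possibly vanishing on distinct elements.

This is the $l_\infty$-distance between vertices of a symplectic building; see [11] for such metrics. We need only the following fact. Its proof is the comparison of tropical and ordinary rank from [8].

**Lemma 6.1.** *Every finite $X\subseteq\mathrm{Sp}_{2n}$ satisfies $\dim T(X,D)\le n$.*

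*Proof.* Otherwise Lemma 2.1 gives elements $g_1,\dots,g_{2n+2}$, numbers $p_k$, and a fixed-point-free involution $k\mapsto\bar k$. They satisfy $D(g_k,g_l)\le p_k+p_l$, with equality exactly when $l=\bar k$.

Let $z_k$ be column vectors of length $2n$ whose entries are independent new indeterminates. Put

$$B_{kl}=(g_kz_k)^{\mathsf T}J(g_lz_l)=z_k^{\mathsf T}Jg_k^{-1}g_lz_l.$$

Then $B_{kk}=0$, and for $k\ne l$ the degree of $B_{kl}$ in $t$ is $D(g_k,g_l)$.

In the expansion of $\det B$, the permutation $k\mapsto\bar k$ contributes a term of degree $2\sum_kp_k$. Every other term has smaller degree, so $\det B\ne0$. But $B$ has order $2n+2$ and rank at most $2n$, a contradiction. □

## 7 Proof of Theorem 1.2 (3)

Identify an invertible matrix $g$ of order $n$ with $\mathrm{diag}(g,(g^{-1})^{\mathsf T})\in\mathrm{Sp}_{2n}$, for the standard form $J$. Then $D(g,h)=\max\{\deg g^{-1}h,\deg h^{-1}g\}$.

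Let $L$ be a large integer and $\Lambda=\{1,\dots,L\}^n$. Let $E_{ij}$ denote the matrix units, and let $U$ be the group generated by

$$I+\zeta t^eE_{i,i+1}\qquad(\zeta\in\mathbf F_q,\ |e|\le L,\ 1\le i<n).$$

All exponents occurring in $U$ have absolute value at most $nL$, so $U$ is finite. For $u\in U$ and $a\in\Lambda$, put

$$x(u,a)=u\,\mathrm{diag}(t^{a_1},\dots,t^{a_n}).$$

Let $X$ be the set of these points, with points at distance zero identified. By Lemma 6.1, $\dim T(X,D)\le n$.

We have $D(x(u,a),x(u,b))=\|a-b\|$. Thus each $u$ gives an isometric copy of $\Lambda$ in $X$. A partition of $X$ induces a partition of this copy, whose parts we call *blocks*.

A block of diameter $\Delta$ could have about $\Delta^n$ points. The next lemma shows that most copies have much smaller blocks. Let $B_\Lambda$ be the number of partitions of $\Lambda$; it does not depend on $q$.

**Lemma 7.1.** *Fix a partition of $X$ of mesh $\Delta$, where $\Delta\ge n$ is an integer. For all but a fraction $nB_\Lambda/q$ of the elements $u\in U$, every block has at most $(11\Delta/n)^n$ points.*

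*Proof.* Fix a partition of $\Lambda$, and let $W$ be the set of those $u$ that induce it. Suppose $|W|>n|U|/q$. It suffices to prove the bound for each block $Z$ of this partition.

Put $e_i=\max_{a\in Z}(a_i-a_{i+1})$ for $1\le i<n$. The matrices $I+\zeta t^{e_i}E_{i,i+1}$ with $\zeta\in\mathbf F_q$ form a subgroup $U_i$ of order $q$.

Repeatedly delete from $W$ an element that is the only remaining one in a coset $uU_i$, for some $i$. Each coset causes at most one deletion. So at most $(n-1)|U|/q$ elements are deleted, and some remain. Among them we can choose $u_0,\dots,u_{n-1}$ with

$$u_i=u_{i-1}(I+\zeta_it^{e_i}E_{i,i+1}),\qquad\zeta_i\ne0.$$

If $b\in Z$ attains $e_i$, then $x(u_{i-1},b)$ and $x(u_i,b)$ have distance zero. Hence all points $x(u_i,a)$, with $0\le i<n$ and $a\in Z$, lie in one part.

The $(1,n)$-entry of $u_0^{-1}u_{n-1}$ is $\zeta_1\cdots\zeta_{n-1}t^{e_1+\dots+e_{n-1}}$. Therefore every $a\in Z$ satisfies

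$$\sum_{i=1}^{n-1}\bigl(e_i-(a_i-a_{i+1})\bigr)\le D(x(u_0,a),x(u_{n-1},a))\le\Delta.$$

The summands are nonnegative integers, and together with $a_n$ they determine $a$. The coordinate $a_n$ takes at most $\Delta+1$ values on $Z$. Thus

$$|Z|\le(\Delta+1)\binom{\Delta+n-1}{n-1}\le\frac{n(2\Delta)^n}{n!}\le\Bigl(\frac{11\Delta}n\Bigr)^n.\qquad\square$$

**Sets of diameter 1.** Take $\Delta=n^2$, and consider a block with $|Z|\le(11n)^n$. Let $Z^-$ be the set of $a$ with $a+\{0,1\}^n\subseteq Z$. Then $Z^-+[0,2]^n\subseteq Z+[0,1]^n$. If $Z^-\ne\emptyset$, the Brunn–Minkowski inequality gives $|Z^-|^{1/n}+1\le|Z|^{1/n}$. Hence

$$|Z^-|\le e^{-1/11}|Z|.\tag{7.1}$$

**Pairs at distance 1.** Since $D$ is integral, take $\Delta=\lfloor n^{3/2}\rfloor$, and consider a block with $|Z|\le(11\sqrt n)^n$. Work on the torus $(\mathbf R/2\pi\mathbf Z)^n$ with its uniform probability measure. Put $F(\theta)=\prod_i\cos\theta_i$ and $\beta=e^{-1/4000}$.

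For $m=1000n$ we have $\int F^{2m}=\bigl(4^{-m}\binom{2m}m\bigr)^n\le(\pi m)^{-n/2}$. So the set $\{F>\beta\}$ has measure at most

$$\beta^{-2m}(\pi m)^{-n/2}\le(22\sqrt n)^{-n}\le\frac1{2|Z|}.$$

The Fourier transform $\hat Z$ of the indicator of $Z$ satisfies $|\hat Z|\le|Z|$ and $\int|\hat Z|^2=|Z|$. Consequently,

$$2^{-n}\,\#\{(a,b)\in Z^2\mid a-b\in\{\pm1\}^n\}=\int|\hat Z|^2F\le\frac{1+\beta}2|Z|.\tag{7.2}$$

Now choose $u\in U$ uniformly. In the corresponding copy of $\Lambda$, choose uniformly one of the $(L-1)^n$ unit cubes, or one of the $2^n(L-1)^n$ ordered pairs with difference in $\{\pm1\}^n$. We call these the *test cube* and the *test pair*.

Sum (7.1) or (7.2) over the blocks and use Lemma 7.1. For a partition of the respective mesh, the test set is unsplit with probability at most

$$\Bigl(\frac L{L-1}\Bigr)^n\frac{1+\beta}2+\frac{nB_\Lambda}q.$$

Taking first $L$ and then $q$ large, we obtain the following, with $\kappa_0=(1-\beta)/4$.

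**Proposition 7.2.** *Every partition of $X$ of mesh $n^2$ splits the test cube with probability at least $\kappa_0$. Every partition of mesh $n^{3/2}$ splits the test pair with probability at least $\kappa_0$.*

Averaging over a random partition proves Theorem 1.2 (3). □

## 8 Proof of Theorem 1.3

*Proof of (1).* By the tight-span duality of [12, Proposition 5.1], there are points $p^i\in T(S,\mu)$ for $i\in V$, with $p^s(s)=0$ for $s\in S$, such that

$$\mathrm{val}(G;S,\mu)=\sum_{ij\in E}c(ij)\|p^i-p^j\|.$$

Put $\mu'(s,t)=\|p^s-p^t\|$. This is a metric, and $\mu'(s,t)\ge p^t(s)\ge\mu(s,t)$.

Let $Z=\{p^i\mid i\in V\}$ and $A=\{p^s\mid s\in S\}$, and let $\rho(z)$ be the distance from $z$ to $A$. Let $\alpha=Cn^{3/2}\log(n+1)$ be the factor in Theorem 1.2 (2). For each integer $k$, take the random partition of mesh $2^k$ given by that theorem, restricted to $Z$. Independently, choose $\theta\in[0,1)$ uniformly.

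Define $g(z)=z$ on $A$. For $z\notin A$, put $k(z)=\lfloor\log_2\rho(z)+\theta\rfloor$. Let $g(z)$ be the point of $A$ nearest to the part containing $z$ in partition number $k(z)$, with ties broken by a fixed order. Since $\rho(z)/2<2^{k(z)}<2\rho(z)$, we have $\|g(z)-z\|\le3\rho(z)$.

Let $\delta=\|z-z'\|$ and $\rho=\rho(z)\ge\rho(z')$. Then $\|g(z)-g(z')\|\le\delta+6\rho$.

If $\delta\ge\rho/2$, this is at most $13\delta$. Otherwise it is at most $7\rho$, and

$$\Pr[g(z)\ne g(z')]\le\log_2\frac\rho{\rho-\delta}+\frac{2\alpha\delta}\rho\le\frac{2(1+\alpha)\delta}\rho.$$

The first term bounds the probability that $k(z)\ne k(z')$. In both cases,

$$\mathbf E\|g(z)-g(z')\|\le14(1+\alpha)\delta.$$

Choose $\pi:V\to S$, fixing $S$, with $p^{\pi(i)}=g(p^i)$. The partition solution $(\pi,\mu')$ has expected cost at most $14(1+\alpha)\,\mathrm{val}(G;S,\mu)$. □

*Proof of (2).* Let $X$ and the test pair $(\mathbf x,\mathbf y)$ be as in Proposition 7.2. The points $\mathbf x$ and $\mathbf y$ have the same distribution. Put $\ell=n^{3/4}$. Introduce a terminal $s_x$ for each $x\in X$, and define

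$$\mu(s_x,s_y)=D(x,y)+2\ell\qquad(x\ne y).$$

We first check that $\dim T(S,\mu)\le n$. Otherwise take data (2.1) with $m=n+1$ on distinct terminals, and subtract $\ell$ from every $a_k$ and $b_k$. The new numbers satisfy (2.1) for $D$, except possibly for $a_k>0$ and $b_k>0$. But for $l\ne k$,

$$a_l+b_l=D(i_l,j_l)\le D(i_l,i_k)+D(i_k,j_l)<a_l+b_l+2a_k.$$

So $a_k>0$, and likewise $b_k>0$. This contradicts Lemma 6.1.

The network has vertex set $X\cup S$. Join $x$ to $s_x$ with capacity $\Pr[\mathbf x=x]/\ell$. Join $x,y$ with capacity $\Pr[\{\mathbf x,\mathbf y\}=\{x,y\}]$ whenever this is positive. Giving these two kinds of edges the lengths $\ell$ and 1 yields a dual solution. Thus $0<\mathrm{val}(G;S,\mu)\le2$.

Consider a partition solution of cost $Z_0$, and write $\pi(x)=s_{g(x)}$. Then

$$Z_0\ge\frac1\ell\,\mathbf E\,D(\mathbf x,g(\mathbf x))+2\ell\Pr[g(\mathbf x)\ne g(\mathbf y)].$$

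Group the points with $D(x,g(x))\le\ell^2/2$ according to $g(x)$, and make all other points singletons. This partition has mesh $\ell^2=n^{3/2}$. Proposition 7.2 and Markov's inequality give

$$\kappa_0\le\Pr[g(\mathbf x)\ne g(\mathbf y)]+2\Pr[D(\mathbf x,g(\mathbf x))>\ell^2/2]\le\frac{Z_0}{2\ell}+\frac{4Z_0}\ell.$$

Hence $Z_0\ge\kappa_0n^{3/4}/5$. □

## 9 Proof of Theorem 1.4

Take $q=3$ and $n=2$ in Section 6, with $J_{14}=J_{23}=1$ and $J_{32}=J_{41}=-1$. Let $\Gamma$ be the group of upper triangular matrices in $\mathrm{Sp}_4$. It is solvable. For $x,y,z\in\mathbf F_3$ and $a\in\mathbf Z^2$, it contains

$$h(x,y,z)=\begin{pmatrix}1&x&y&z\\0&1&0&y\\0&0&1&-x\\0&0&0&1\end{pmatrix},\qquad t^a=\mathrm{diag}(t^{a_1},t^{a_2},t^{-a_2},t^{-a_1}).$$

The multiplication rule is $h(x,y,z)h(x',y',z')=h(x+x',y+y',z+z'+xy'-yx')$.

Start with $g_0=I$, and multiply on the right successively by $h(1,0,0)$, $h(0,1,0)$, $h(-1,0,0)$ and $h(0,-1,0)$. This gives $g_1,\dots,g_4$, where $g_4=h(0,0,2)$.

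In $t^{-a}h(x,y,z)t^a$, the entries $x,y,z$ are multiplied by $t^{a_2-a_1}$, $t^{-a_1-a_2}$ and $t^{-2a_1}$, respectively. Hence $D(g_kt^a,g_lt^a)=0$ in the following cases:

$$\begin{array}{ll}(k,l)=(0,1),(2,3)&\text{and }a_1\ge a_2,\\(k,l)=(1,2),(3,4)&\text{and }a_1\ge-a_2,\\(k,l)=(0,4)&\text{and }a_1\ge0.\end{array}\tag{9.1}$$

On the other hand, $D(g_0t^a,g_4t^a)=-2a_1$ for $a_1<0$.

Let $\Pi=\{0,\dots,4\}\times\mathbf Q^2$, viewed as five *sheets*. Call $(k,a)$ and $(l,a)$ *glued* in the cases (9.1). A 2-coloring of a subset of $\Pi$ is *regular* if:

- glued points have the same color; and
- within a sheet, a point on the segment between two points of one color also has that color.

Put $a^0=(-1,0)$. For rational $\epsilon>0$, put $Y_\epsilon=a^0+\{-\epsilon,\epsilon\}^2$.

**Lemma 9.1.** *If a regular coloring of $\Pi$ gives $(0,a^0)$ and $(4,a^0)$ different colors, then it is not constant on $\{0\}\times Y_\epsilon$.*

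*Proof.* In each sheet, both color classes are closed under rational convex combinations. Their real convex hulls are disjoint, since two intersecting rational polytopes share a rational point. Thus a sheet is either monochromatic or *divided* by a line whose two open sides have opposite colors.

Suppose that a sheet is divided by a line meeting the interior of a half-plane along which it is glued to another sheet. Then the other sheet is divided by the same line, with the same colors on its sides.

Sheets 0 and 4 agree on a half-plane and differ at $a^0$. Hence one of them is divided, say by $\ell$. If $\ell$ is not parallel to the line $a_1=0$, it passes to the other sheet through the last gluing in (9.1). If it is parallel, then it meets the interiors of the other two half-planes. In that case it passes to the other sheet through sheets 1, 2 and 3.

So sheets 0 and 4 are both divided by $\ell$ and agree outside $\ell$. Therefore $a^0\in\ell$, and $Y_\epsilon$ has points on both open sides of $\ell$. □

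*Proof of Theorem 1.4 (1).* Suppose that every finite subset of $\Gamma$ carries an $l_1$-metric between $D$ and $KD$.

Consider the functions $\rho$ on $\Gamma\times\Gamma$ with $D\le\rho\le KD$ that restrict to $l_1$-metrics on all finite subsets. They form a compact convex set in the product topology. It is nonempty by the finite intersection property. The group $\Gamma$ acts on it by left translation.

A solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point [7]. So we may take $\rho$ left-invariant.

The function $a\mapsto\rho(I,t^a)$ is then subadditive on $\mathbf Z^2$. Let $m$ run through the factorials. For each $a\in\mathbf Q^2$, the limit

$$\nu(a)=\lim_m\rho(I,t^{ma})/m$$

exists. It is homogeneous under positive rational scalars, and $\nu(a)\le K\|a\|$.

Since $\Pi$ is countable and the quotients below are bounded, we may pass to a subsequence along which all the limits

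$$\rho_\infty((k,a),(l,b))=\lim_m\rho(g_kt^{ma},g_lt^{mb})/m$$

exist. Every finite restriction of $\rho_\infty$ is an $l_1$-metric. Glued points have distance zero, and

$$\rho_\infty((k,a),(k,b))=\nu(b-a),\qquad\rho_\infty((0,a^0),(4,a^0))\ge2.$$

In particular, $\rho_\infty$ is additive along segments in each sheet.

Fix a rational $\epsilon$ with $0<\epsilon<1/(2K)$. By compactness of $\{0,1\}^\Pi$, Lemma 9.1 already holds for regular colorings of some finite set $\Pi'\subseteq\Pi$. We take $\Pi'$ to contain all points mentioned in that lemma.

Write $\rho_\infty|_{\Pi'}$ as a positive combination of cut metrics. Each of these cuts inherits the zero distances and the triangle equalities of $\rho_\infty$, so it is a regular coloring. If it separates $(0,a^0)$ from $(4,a^0)$, it therefore separates $(0,a^0)$ from some point of $\{0\}\times Y_\epsilon$. Summing over the cuts gives

$$2\le\rho_\infty((0,a^0),(4,a^0))\le\sum_{b\in Y_\epsilon}\nu(b-a^0)\le4K\epsilon<2,$$

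a contradiction.

Thus some finite $S\subseteq\Gamma$ carries no such metric. Identify its points at distance zero, and put $\mu=2D|_S$. Lemma 6.1 gives $\dim T(S,\mu)\le2$. □

*Proof of Theorem 1.4 (2).* By (1), the nonempty polyhedron of $l_1$-metrics $\rho\ge\mu$ is disjoint from $\{\rho\mid\rho\le K\mu\}$. A strictly separating functional gives $c\ge0$ with $c\cdot\rho>K\,c\cdot\mu$ for every $l_1$-metric $\rho\ge\mu$.

Let $G$ be the complete graph on $S$ with capacity $c$. Every cut solution is an $l_1$-metric dominating $\mu$. Since $\mu$ itself is a dual solution, $\mathrm{val}(G;S,\mu)\le c\cdot\mu$. □

## 10 Concluding remarks

Theorem 1.3 places the worst integrality gap in dimension $n$ between the orders $n^{3/4}$ and $n^{3/2}\log(n+1)$. By Theorem 1.2 (3), better separating partitions alone cannot lower the exponent $3/2$. We also do not know whether the logarithm in Theorem 1.2 (2) is necessary. It arises because the thresholds in Section 5 are specified with $O(n)$ bits.

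Our partitions are constructed existentially, and no polynomial-time sampling algorithm is claimed. The proof of Theorem 1.4 uses compactness, so it gives no rate of growth in $|S|$. Finding that rate would measure how far the cut bound can be from the exact min-max theorems in dimension 2.

## References

[1] A. Beimel, K. Nissim, and U. Stemmer, Private learning and sanitization: pure vs. approximate differential privacy, *Theory of Computing* **12** (2016), 1–61.

[2] J. Brodzki, S. J. Campbell, E. Guentner, G. A. Niblo, and N. J. Wright, Property A and CAT(0) cube complexes, *Journal of Functional Analysis* **256** (2009), 1408–1431.

[3] G. Calinescu, H. Karloff, and Y. Rabani, Approximation algorithms for the 0-extension problem, *SIAM Journal on Computing* **34** (2005), 358–372.

[4] J. Cheeger and B. Kleiner, Metric differentiation, monotonicity and maps to $L^1$, *Inventiones Mathematicae* **182** (2010), 335–370.

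[5] Q. Chen and W. Zhu, Almost tight hardness of approximation for 0-extension, arXiv:2611.33928, 2026.

[6] J. Conroy and A. Filtser, How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs, in: *Proceedings of STOC*, 2025.

[7] M. M. Day, Fixed-point theorems for compact convex sets, *Illinois Journal of Mathematics* **5** (1961), 585–590.

[8] M. Develin, F. Santos, and B. Sturmfels, On the rank of a tropical matrix, in: *Combinatorial and Computational Geometry*, Cambridge University Press, 2005, 213–242.

[9] A. W. M. Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, *Advances in Mathematics* **53** (1984), 321–402.

[10] J. Fakcharoenphol, C. Harrelson, S. Rao, and K. Talwar, An improved approximation algorithm for the 0-extension problem, in: *Proceedings of SODA*, 2003, 257–265.

[11] T. Haettel, Injective metrics on buildings and symmetric spaces, *Bulletin of the London Mathematical Society* **54** (2022), 2297–2313.

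[12] H. Hirai, Tight extensions of distance spaces and the dual fractionality of undirected multiflow problems, preprint, August 2007. Revised as: Tight spans of distances and the dual fractionality of undirected multiflow problems, *Journal of Combinatorial Theory, Series B* **99** (2009), 843–868. Statement numbers refer to the preprint.

[13] H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014), 60–104.

[14] A. V. Karzanov, Minimum 0-extensions of graph metrics, *European Journal of Combinatorics* **19** (1998), 71–101.

[15] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *Journal of the ACM* **49** (2002), 616–639.

[16] U. Lang and T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions, *International Mathematics Research Notices* (2005), 3625–3655.

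[17] J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, *Inventiones Mathematicae* **160** (2005), 59–95.

[18] J. R. Lee and P. Raghavendra, Coarse differentiation and multi-flows in planar graphs, *Discrete & Computational Geometry* **43** (2010), 346–362.

[19] J. R. Lee and A. Sidiropoulos, Near-optimal distortion bounds for embedding doubling spaces into $L_1$, in: *Proceedings of STOC*, 2011.

[20] A. Naor, *Extension, Separation and Isomorphic Reverse Isoperimetry*, Memoirs of the European Mathematical Society, 2024.

[21] A. Naor and K. Ren, Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$, preprint, 2025.

[22] A. Naor and L. Silberman, Poincaré inequalities, embeddings, and wild groups, *Compositio Mathematica* **147** (2011), 1546–1572.

[23] J. Špakula and N. Wright, Coarse medians and Property A, *Algebraic & Geometric Topology* **17** (2017), 2481–2498.
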